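# Tight Bit Complexity of the Geometric Median over Complete and Star Broadcast Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—The geometric median is the non-smooth benchmark on which communication-censored ADMM (COCA) was observed to save about half of the broadcasts of ADMM. We determine how far its communication cost can be reduced by any method. Let each of $n\ge2$ nodes hold a finite weighted point set in the unit ball of $\mathbb R^p$. On complete and star networks with a shared random seed, reaching a small additive error $\varepsilon$ with probability $2/3$ takes $\Theta\big(np\log(1+\frac1{n\varepsilon})+n\log(1+\frac1{n\varepsilon^2})\big)$ bits. For $n\ge\varepsilon^{-2}$ this is $\Theta(p/\varepsilon+1/\varepsilon^2)$, against $O(p/\varepsilon^2)$ from stochastic subgradients. The lower bound holds on every network, and it covers censoring once the information in the transmission times is counted. Even if timing and message length are free, $\Omega(\min\{n,\varepsilon^{-2}\})$ broadcasts are needed for large $n$ and small $\varepsilon$. For COCA with data-independent parameters on a complete network of even size, the product of the worst-case numbers of iterations and of broadcasts per node is $\Omega(\varepsilon^{-2})$.**

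***Index Terms*—Decentralized network, geometric median, communication censoring, communication complexity, lower bounds.**

## I. Introduction

This paper studies the communication that $n$ nodes need in order to solve

$$f^*=\min_{x\in\mathbb R^p}f(x),\qquad f=\frac1n\sum_{i=1}^nf_i,\qquad f_i(x)=\mathbb E_{y\sim\nu_i}\|x-y\|. \tag{1}$$

Here $\nu_i$ is a weighted point set known only to node $i$. We call $x$ an *$\varepsilon$-solution* if $f(x)\le f^*+\varepsilon$.

With one point per node, (1) is the non-smooth test problem of Liu, Xu, Wu, Tian and Ling [1, Sec. IV-C]. Their algorithm COCA keeps a node silent until its variable has moved by a threshold. For (1), their theory gives convergence without a rate, and their experiment shows a saving of about one half over ADMM. We ask how much can be saved by any protocol. On complete and star networks the answer is given, up to absolute constants, by

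$$B(n,p,\varepsilon)=np\ln\Big(1+\frac1{n\varepsilon}\Big)+n\ln\Big(1+\frac1{n\varepsilon^2}\Big). \tag{2}$$

The two terms reflect the shape of $f$, which can be nearly flat in only one direction at a time. The first pays for averaging vectors to accuracy $\sqrt\varepsilon$ across that direction. The second pays for averaging scalars to accuracy $\varepsilon$ along it.

### A. Related Work

The closest algorithms are those of Cohen, Lee, Miller, Pachocki and Sidford [2]. They find a $(1+\varepsilon)$-approximate median of $n$ points in $O(np\log^3(n/\varepsilon))$ operations, or from $O(\varepsilon^{-2})$ stochastic subgradients. With the quantizer of [3], the second method costs $O(p/\varepsilon^2)$ bits. Recent uniform-sampling coresets also use about $\varepsilon^{-2}$ points [4]. Two ideas used here come from [2]: a smoothed objective has only one flat direction, and one can search along that direction while minimizing across it. In the decentralized setting, [5] obtains about $\varepsilon^{-4/5}$ iterations from a local error bound, and [6] combines censoring with quantization in an ADMM variant.

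The bit complexity of convex optimization was introduced by Tsitsiklis and Luo [7], who settled the two-node scalar case; see also [8]. Alistarh and Korhonen [9] give lower bounds for quadratics under point-to-point communication. Their upper bound needs smoothness and strong convexity and grows with the condition number, so it does not apply to (1).

Several tools below are standard. Random rounding and node sampling for mean estimation appear in [3], [10], and related lower bounds in [11]. Coding the difference from earlier messages is used in [7], [9], [12]. Our use of the entropy power inequality resembles the converse for the Gaussian CEO problem [13]. Theorem 3 is a version of the gap-majority bound [14] in which silence is free.

### B. Our Contributions and Paper Organization

Section II develops a protocol, predictively coded tube search (PCTS). Section III shows that it uses $O(B)$ bits when some node is adjacent to all others (Theorem 1), and that $\Omega(B)$ bits are necessary on every network (Theorem 2). To our knowledge, this is the first tight bit bound for the geometric median in general dimension. It improves on $O(p/\varepsilon^2)$ by a factor of order $\min\{p,1/\varepsilon\}$ in large networks, and it has no condition number or spare logarithm at high accuracy. Theorem 3 bounds the number of broadcasts, the cost used in [1], under every censoring rule. Section IV gives a lower bound for COCA itself, and Section V concludes.

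## II. Algorithm Development

### A. Network and Communication Models

*Network Model:* The nodes form a connected undirected graph, and a broadcast reaches all neighbors of the sender. Each $\nu_i$ is a finitely supported probability measure on the closed unit ball. Local computation is exact and free. The nodes share a random seed that is independent of the data.

*Communication Model:* A protocol runs for finitely many slots. In each slot, each node broadcasts or stays silent, as a measurable function of its data, the seed and what it has heard. The *transcript* lists all messages with their senders and slots. This model includes COCA with any censoring function.

A protocol is *scheduled* if one bit is sent per slot, and the seed and earlier bits determine the next sender and the stopping time. Silence then carries no information. The *bit cost* of a scheduled protocol is the largest number of bits it sends.

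### B. PCTS: The Search

For $r>0$, put $\rho=(\|x-y\|^2+r^2)^{1/2}$ and

$$F_{i,r}(x)=\mathbb E_{\nu_i}[\rho],\qquad W_{i,r}(x)=\mathbb E_{\nu_i}[1/\rho].$$

Let $F_r$ and $W_r$ be their averages over $i$. Define

$$\delta(r)=\min F_r-f^*,\qquad \mathcal K_r(A)=\{x:F_r(x)\le f^*+A\,\delta(r)\}.$$

We use the absolute constants

$$\Lambda=10^9,\quad M=10\Lambda,\quad R=30M,\quad \gamma=10^{-7},\quad \eta=\gamma/(4\Lambda).$$

Three more are fixed in Appendix A, in this order: a large integer $J$, a small $\kappa\le\eta/2$, and a large $C_1$.

The public state consists of a radius $r$, an estimate $\sigma$ of $\delta(r)$, points $x$ and $b$, a unit vector $u$, and a length $\ell$. The search reaches the data through two kinds of calls.

A *probe* at $q$ either reports overflow or returns $(\hat F(q),\hat g(q))$. It is *correct* if overflow occurs only when $q\notin\mathcal K_r(\Lambda^6)$, and any returned values satisfy

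$$|\hat F(q)-F_r(q)|\le\eta\sigma,\qquad\|\hat g(q)-\nabla F_r(q)\|\le\eta\sigma/r. \tag{3}$$

For a *shape query* at $q$, let $\omega_i=r^2W_{i,r}(q)$, and let $u_i$ be a unit eigenvector for the least eigenvalue of $\nabla^2F_{i,r}(q)$. Put $\omega=\frac1n\sum_i\omega_i$ and $\Gamma=\frac1n\sum_i\omega_iu_iu_i^T$. The query is *correct* if it returns $(\hat\omega,\hat\Gamma)$ with

$$|\hat\omega-\omega|\le\eta\sigma,\qquad\|\hat\Gamma-\Gamma\|_F\le\eta\sigma. \tag{4}$$

**Algorithm 1: PCTS, Run Identically by All Nodes.**

Initialize $r=\ell=1$, $\sigma=1/5$, $x=b=0$ and $u=e_1$. While $\sigma>\varepsilon/400$, run the following *phase*.

1. Probe $q_j=x+(j\ell/J)u$ for every integer $|j|\le MJ$. Discard $q_j$ if it overflows or if $\hat F(q_j)>\hat F(x)+\Lambda^3\sigma$.
2. For each remaining $q_j$, take $J$ projected gradient steps from $q_j$ on the disc $\{q_j+h:h\perp u,\ \|h\|\le\Lambda r\}$. Use probed gradients and step size $r^2/(\sigma\sqrt J)$.
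3. Among the iterates probed in line 2, let $x^+$ have the least $\hat F$. Among those with $\hat F\le\hat F(x^+)+3\sigma/4$, let $b^+$ be farthest from $x^+$. Put $v=b^+-x^+$.
4. Make a shape query at $x^+$. If $\|v\|\ge10^4r$, put $u^+=v/\|v\|$. Otherwise let $u^+$ be a top unit eigenvector of $\hat\Gamma$.
5. Replace $(r,\sigma,x,b,u,\ell)$ by $(r/2,\ \hat\omega/20,\ x^+,\ b^+,\ u^+,\ \|v\|+r)$.

When the loop ends, output $x$.

### C. PCTS: The Messages

Both calls use a routine that averages vectors $v_i\in\mathbb R^d$, $\|v_i\|\le1$, with a tolerance $\Delta$. It also leaves a public *record* $\bar v_i$ for each node. Below, random rounding moves each coordinate to a neighboring lattice value, independently and without bias. Integers are sent in signed unary code.

*Sparse mode ($\Delta\ge1$):* The seed selects $\lceil n/\Delta^2\rceil$ nodes uniformly with replacement. Each sends a random rounding of $v_i$ to $d^{-1/2}\mathbb Z^d$, using $O(d)$ bits. All records are zero.

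*Dense mode ($\Delta<1$):* Every node randomly rounds $v_i$ to $\bar v_i\in\Delta d^{-1/2}\mathbb Z^d$. It sends the difference between $\bar v_i$ and a fixed rounding of a public prediction $\pi_i$. This takes

$$O\big(d\,(1+\|v_i-\pi_i\|/\Delta)\big)\ \text{bits}. \tag{5}$$

The routine stops and reports overflow if the total would exceed $C_1nd$ bits.

In both modes, the estimate $\hat v$ is the mean of the rounded vectors. We regard it as defined even when an overflow prevents its delivery. Independence gives

$$\|\bar v_i-v_i\|\le\Delta,\qquad \mathbb E\Big\|\hat v-\frac1n\sum_iv_i\Big\|^2\le\frac{4\Delta^2}n. \tag{6}$$

In dense mode the error of $\hat v$ is also at most $\Delta$ surely.

The tolerances are

$$\Delta_F=\frac{\kappa s\sigma}R,\qquad\Delta_g=\frac{\kappa s\sigma}r,\qquad\text{where } s=\max\{1,\sqrt n\,(\varepsilon/\sigma)^{1/4}\}. \tag{7}$$

A probe averages $F_{i,r}(q)/R$ with tolerance $\Delta_F$, and $\nabla F_{i,r}(q)$ with tolerance $\Delta_g$. Predictions are zero in the first phase. In later phases, write

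$$q=x+\mu(b-x)+h. \tag{8}$$

Here $\mu=\langle q-x,u\rangle/\|b-x\|$ if line 4 set $u$ from the chord $b-x$, and $\mu=0$ otherwise. The predictions for $F_{i,r}(q)$ and $\nabla F_{i,r}(q)$ are

$$(1-\mu)\bar F_i(x)+\mu\bar F_i(b)+\langle\bar g_i(x),h\rangle\qquad\text{and}\qquad\bar g_i(x). \tag{9}$$

The bars denote the records of the previous phase's probes at $x$ and $b$, with values scaled back by $R$.

A shape query averages $\omega_i/r\in[0,1]$ with tolerance $\Delta_g$ and prediction zero. Each sender attaches a unit vector $\tilde u_i$ from a fixed net, with $\|\tilde u_i-u_i\|\le\eta/800$. This costs $O(p)$ bits. Then $\hat\omega$ is $r$ times the mean of the rounded numbers. The matrix $\hat\Gamma$ is the same expression with each number multiplied by $\tilde u_i\tilde u_i^T$.

If an instruction is undefined, or a budget in Theorem 1 would be exceeded, the protocol stops and outputs zero. Neither happens when all calls are correct.

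## III. Matching Upper and Lower Bounds

The following assumption holds for complete and star networks. Only the upper bound needs it.

*Assumption 1 (Hub):* Some node is adjacent to all other nodes.

**Theorem 1:** Let $n\ge2$, $p\ge1$ and $0<\varepsilon\le1/2$. Under Assumption 1, PCTS is a scheduled protocol that gives all nodes a common $\varepsilon$-solution with probability at least $2/3$. It makes $O(\log(1/\varepsilon))$ calls and has bit cost $O(B(n,p,\varepsilon))$.

*Proof:* See Appendix A. ■

**Theorem 2:** There are absolute constants $c_0,\varepsilon_0,n_0>0$ with the following property. Let $n\ge2$, $p\ge1$ and $0<\varepsilon\le\varepsilon_0$. Consider a protocol, on any network, that has at most $2^T$ transcripts for each seed. If node 1 outputs an $\varepsilon$-solution with probability at least $2/3$ on every instance, then

$$T\ge c_0B(n,p,\varepsilon).$$

If this guarantee is required only on instances with one point per node, and $p\ge2$ and $n\ge n_0$, then $T\ge c_0np\ln(1+1/(n\varepsilon))$.

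*Proof:* See Appendix B. ■

A scheduled protocol of bit cost $T$ has at most $2^T$ transcripts per seed. Thus the optimal bit cost under Assumption 1 is $\Theta(B)$ for all $\varepsilon\le\varepsilon_0$. The next theorem places no limit on the information in a message or in its timing.

**Theorem 3:** Let $n$ and $1/\varepsilon$ exceed suitable absolute constants. Suppose that, on some network, node 1 outputs an $\varepsilon$-solution with probability at least $2/3$ whenever each node holds a single point in $\{e_1,-e_1\}$. Then on one such instance the expected number of broadcasts is $\Omega(\min\{n,\varepsilon^{-2}\})$.

*Proof:* See Appendix C. ■

Theorem 3 is tight on the complete network with one point per node. Either all nodes announce their points, or $O(\varepsilon^{-2})$ sampled nodes supply stochastic subgradients.

*Remark 1:* For one point per node, the setting of [1], Theorems 1–3 give two tight regimes under Assumption 1 and for small $\varepsilon$. The optimal bit cost is $\Theta(p/\varepsilon+1/\varepsilon^2)$ when $n\ge\varepsilon^{-2}$. It is $\Theta(np\log(1/\varepsilon))$ when $p\ge2$ and $n_0\le n\le\varepsilon^{-1/2}$.

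*Remark 2:* Suppose a censored protocol uses $K$ slots, at most $N$ nonempty broadcasts with $1\le N\le nK$, and at most $P$ payload bits. It has at most $(3nK/N)^N$ censoring patterns, and at most $4^{P+1}$ payload sequences with marked message boundaries. Under the guarantee in the first part of Theorem 2,

$$2P+2+N\log_2(3nK/N)\ge c_0B(n,p,\varepsilon).$$

So timing can replace only logarithmically many payload bits per broadcast.

## IV. Comparison With COCA

COCA [1] starts with all variables at zero. With step size $c>0$ and neighbor sets $\mathcal N_i$, it computes

$$x_i^k=\arg\min_x\ f_i(x)+\Big\langle x,\lambda_i^{k-1}-c\sum_{j\in\mathcal N_i}(\hat x_i^{k-1}+\hat x_j^{k-1})\Big\rangle+c|\mathcal N_i|\,\|x\|^2.$$

If $\|x_i^k-\hat x_i^{k-1}\|\ge\tau^k$, node $i$ broadcasts and sets $\hat x_i^k=x_i^k$. Otherwise $\hat x_i^k=\hat x_i^{k-1}$. Finally, $\lambda_i^k=\lambda_i^{k-1}+c\sum_{j\in\mathcal N_i}(\hat x_i^k-\hat x_j^k)$.

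**Proposition 1:** Take a complete network with $n$ even, $p=1$ and $0<\varepsilon\le1/4$. Fix $c$ and $\{\tau^k\}$, which may depend on $n$ and $\varepsilon$. Suppose that on every instance some $x_i^k$ with $1\le k\le K$ is an $\varepsilon$-solution, and no node has broadcast more than $N$ times by then. Then

$$(K+1)(N+1)\ge\frac1{64\varepsilon^2}.$$

*Proof:* See Appendix D. ■

Thus no data-independent tuning keeps both the iterations and the broadcasts per node below order $1/\varepsilon$. By comparison, PCTS makes $O(\log(1/\varepsilon))$ calls, and the whole network sends only $O(n\ln(1+1/(n\varepsilon)))$ vectors, which is $O(1/\varepsilon)$.

## V. Conclusion

On complete and star networks, the optimal bit cost of problem (1) at small error is of order (2). Censoring cannot evade this bound except by moving information into transmission times. The constants in PCTS are very large, so it establishes the optimal order and is not proposed as a practical replacement for COCA. Our lower bounds hold on all networks, but we do not match them on networks without a hub.

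## Appendix A: Proof of Theorem 1

The hub repeats each bit, which at most doubles the cost. We may therefore assume that every node hears everything. Throughout, $0<r\le1$, $\delta=\delta(r)$, and $z$ is the minimizer of $F_r$.

*Step 1: Geometry.* We have

$$\nabla^2F_r(x)=\mathbb E\big[\rho^{-1}I-\rho^{-3}(x-y)(x-y)^T\big]. \tag{10}$$

Concavity of the square root gives the majorization behind Weiszfeld's method [15]:

$$F_r(x+h)\le F_r(x)+\langle\nabla F_r(x),h\rangle+\tfrac12W_r(x)\|h\|^2. \tag{11}$$

Both formulas also hold for each $F_{i,r}$.

**Lemma 1:** Let $A\ge1$.

(a) $r^2/5\le\delta\le r$ and $\delta/4\le\delta(r/2)\le\delta/2$. Also $\mathcal K_r(2)\subseteq\mathcal K_{r/2}(8)\subseteq\mathcal K_r(16)$.

(b) If $x\in\mathcal K_r(A)$, then $\delta/(2A)\le r^2W_r(x)\le2A\delta$ and $\|\nabla F_r(x)\|\le2A\delta/r$. Moreover, $x+h\in\mathcal K_r(A(1+\|h\|/r)^2)$ for all $h$.

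(c) If $a,b,x\in\mathcal K_r(A)$ and $b\ne x$, then $a$ is within $9Ar\operatorname{diam}\mathcal K_r(A)/\|b-x\|$ of the line through $x$ and $b$.

(d) Let $\|e\|=1$ and $L\ge1$. If $F_r(x)\le F_r(z)+\beta\delta$ and $x+Lre\in\mathcal K_r(16)$, then $r^2e^T\nabla^2F_r(x)e\le64(\beta+16/L)\delta$.

*Proof:* (a) We use the identity

$$\rho-\|x-y\|=\frac{r^2}{\rho+\|x-y\|}. \tag{12}$$

It gives $\delta\le r$. Since $z$ lies in the unit ball, it also gives $\delta\ge F_r(z)-f(z)\ge r^2/5$. The function $F_r(x)$ is jointly convex in $(x,r)$, so $\delta(\cdot)$ is convex on $[0,\infty)$ with $\delta(0)=0$. Hence $\delta(r/2)\le\delta/2$. By (12), $F_r-f\le4(F_{r/2}-f)$, and therefore

$$F_{r/2}-f^*\le F_r-f^*\le4(F_{r/2}-f^*).$$

The remaining claims follow.

(b) By (12), $r^2W_r(x)\le2(F_r(x)-f(x))\le2A\delta$. Convexity of $\delta(\cdot)$ and concavity of the square root give

$$2A\delta\le\delta(2Ar)\le F_{2Ar}(x)-f^*\le A\delta+2A^2r^2W_r(x),$$

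which is the lower bound on $W_r(x)$. Minimizing (11) over $h$ gives $\|\nabla F_r(x)\|^2\le2W_r(x)A\delta$, and hence the gradient bound. Substituting both upper bounds into (11) gives the last claim.

(c) Assume the triangle $abx$ is nondegenerate, with inradius $\varrho$. By (10) and (b), the Laplacian of $F_r$ in its plane is at least $W_r\ge\delta/(2Ar^2)$ throughout the triangle. So the mean of $F_r$ on the incircle exceeds its value at the center by at least $\varrho^2\delta/(8Ar^2)$. This excess is at most $A\delta$, so $\varrho\le3Ar$. The claim follows because twice the area equals $\varrho$ times the perimeter.

(d) Let $\psi(t)=F_r(x+te)-F_r(z)$. By convexity, $0\le\psi\le(\beta+16/L)\delta$ on $[0,r]$. Each data point contributes to $\psi''(t)$ a constant divided by $\rho^3$, and $\rho$ at most doubles on this interval. Hence $\psi''(t)\ge\psi''(0)/8$, and

$$r^2\psi''(0)/32\le\psi(0)-2\psi(r/2)+\psi(r)\le2(\beta+16/L)\delta.\qquad■$$

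*Step 2: The search within a phase.* We show that, as long as all calls are correct, each phase starts with the following properties.

- (P1) $\delta/50\le\sigma\le\delta$ and $x\in\mathcal K_r(8)$.
- (P2) $\mathcal K_r(8)\subseteq\{x+tu+h:|t|\le M\ell,\ h\perp u,\ \|h\|\le\Lambda r\}$.
- (P3) The width $w$ of $\mathcal K_r(8)$ in direction $u$ is at least $\ell/M$.

The set $\mathcal K_r(8)$ lies in the ball of radius 10 about the origin. By Lemma 1(b), it contains the ball of radius $r$ about $z$. Together with $F_1(0)\le\sqrt2$ and $1/5\le\delta(1)\le1$, this proves (P1)–(P3) initially.

Now assume (P1)–(P3). If the disc at $q_j$ meets $\mathcal K_r(8)$, then $q_j\in\mathcal K_r(8(1+\Lambda)^2)$. Such a $q_j$ is retained, because $400(1+\Lambda)^2+2\eta\le\Lambda^3$. Conversely, every retained $q_j$ lies in $\mathcal K_r(\Lambda^3+9)$, so its disc lies in $\mathcal K_r(\Lambda^6)$.

Hence line 2 has no overflow, and its gradients have norm at most $(100\Lambda^6+1)\sigma/r$. Sum the usual squared-distance inequality for projected gradient steps and use (3). The best probed iterate then exceeds the minimum on its disc by at most

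$$\frac{\Lambda^2+(100\Lambda^6+1)^2}{2\sqrt J}\,\sigma+2\Lambda\eta\sigma\le\gamma\sigma, \tag{13}$$

where the inequality holds for large $J$. We also require $J\ge10^4M/\gamma$, so that the grid spacing is at most $\gamma w/10^4$.

For $0\le\beta\le7$, put $I_\beta=\{\langle a-x,u\rangle:a\in\mathcal K_r(1+\beta)\}$. Contracting $\mathcal K_r(8)$ toward $z$ shows that this interval has length at least $\beta w/7$. By (P2), it lies in $[-M\ell,M\ell]$, and the disc at any grid value in it meets $\mathcal K_r(1+\beta)$.

The interval $I_{\gamma/50}$ contains a grid value. So (3), (13) and line 3 give

$$F_r(x^+)\le F_r(z)+3\gamma\sigma,\qquad x^+,b^+\in\mathcal K_r(2). \tag{14}$$

The interval $I_{1/100}$ contains two grid values at least $w/1000$ apart. Each of their discs has a probed iterate of value at most $F_r(z)+(\frac12+\gamma)\sigma$. Both iterates are eligible to be $b^+$, so $\|v\|\ge w/2000$.

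Let $D=\operatorname{diam}\mathcal K_r(16)$. Contracting toward $z$ again gives

$$D\le\tfrac{15}7(w+2\Lambda r)\le10^4\|v\|+6\Lambda r. \tag{15}$$

*Step 3: The next state.* By (14), Lemma 1(b) and (4), we have $\omega\in[\delta/4,4\delta]$ and $\hat\omega\in[\delta/5,5\delta]$. Lemma 1(a) then gives (P1) for the new state.

The set $\mathcal K_{r/2}(8)$ has width at least $r$ in every direction, and it contains $x^+$ and $b^+$. This gives (P3) in both cases of line 4.

For (P2), recall that $\mathcal K_{r/2}(8)\subseteq\mathcal K_r(16)$. By (15), $D\le M(\|v\|+r)$. It remains to show that $\mathcal K_r(16)$ lies within $\Lambda r/2$ of the line $x^++\mathbb Ru^+$.

If $\|v\|\ge10^4r$, Lemma 1(c) and (15) bound this distance by

$$144rD/\|v\|\le144\,(10^4+6\Lambda/10^4)\,r\le\Lambda r/2.$$

If $\|v\|<10^4r$, then $D\le7\Lambda r$. We may assume $D>\Lambda r/2$, since otherwise the claim is immediate. Choose $a\in\mathcal K_r(16)$ with $\|a-x^+\|\ge D/2$, and let $e$ be the unit vector along $a-x^+$. Lemma 1(d), with $\beta=3\gamma$ and $L\ge\Lambda/4$, gives

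$$r^2e^T\nabla^2F_r(x^+)e\le3\cdot10^{-5}\delta.$$

By (10), $r^2\nabla^2F_{i,r}(x^+)$ equals $\omega_iI$ minus a positive semidefinite matrix of trace at most $\omega_i$. It therefore dominates $\frac12\omega_i(I-u_iu_i^T)$. Averaging over $i$, and then using (4), gives

$$\omega-e^T\Gamma e\le6\cdot10^{-5}\delta,\qquad\omega-(u^+)^T\Gamma u^+\le7\cdot10^{-5}\delta.$$

Since $\Gamma\succeq0$ has trace $\omega$, the two quadratic forms sum to at most $\omega(1+|\langle e,u^+\rangle|)$. With $\omega\ge\delta/4$, the sine of the angle between $e$ and $u^+$ is at most $1/20$.

By Lemma 1(c), $\mathcal K_r(16)$ is within $288r$ of $x^++\mathbb Re$. It is therefore within $288r+D/20\le\Lambda r/2$ of $x^++\mathbb Ru^+$. This proves (P2).

At termination, (P1) gives $f(x)-f^*\le8\delta\le400\sigma\le\varepsilon$. We also have $\|x\|\le10$ and $\ell\le21$ in every phase. Hence $F_{i,r}(q)\le R$ at all probes, as the averaging routine requires.

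*Step 4: The predictions are accurate.* Suppose all earlier calls were correct, and consider a probe at $q\in\mathcal K_r(\Lambda^6)$. In the first phase the tolerances are bounded below by constants, so (5) is $O(d)$.

In a later phase, (8) has $|\mu|\le2M$ and $\|h\|=O(r)$. Let $L_i$ be the tangent affine function of $F_{i,r}$ at $z$. The average of the $L_i$ is the constant $F_r(z)$. For $r'\in\{r,2r\}$, the function $E_i=F_{i,r'}-L_i$ is nonnegative everywhere. Applying (11) with a step of length $r$ against $\nabla E_i(a)$ gives

$$r\|\nabla E_i(a)\|\le E_i(a)+\tfrac12r^2W_{i,r'}(a).$$

Take $(a,r')$ to be $(q,r)$, $(x,2r)$ or $(b,2r)$. By (14) and Lemma 1, in each case

$$\frac1n\sum_iE_i(a)=O(\delta),\qquad\frac1n\sum_i\|\nabla E_i(a)\|=O(\delta/r). \tag{16}$$

The predictions (9) would be exact for the affine function $L_i$ with exact records. By (6), the actual records have errors $O(s\sigma)$ in value and $O(s\sigma/r)$ in gradient. Here we use that the previous $\sigma$ is at most $200$ times the current one, so the same is true of $s\sigma$. Together with (16), the prediction errors, averaged over nodes, are $O(s\sigma)$ and $O(s\sigma/r)$.

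By (5) and (7), each dense average therefore uses $O(nd/\kappa)$ bits. The same holds for the scalar part of a shape query, since $\omega\le200\sigma$. A sufficiently large $C_1$ rules out overflow in all these cases.

*Step 5: The failure probability.* The net contributes an error of at most $2(\eta/800)\omega\le\eta\sigma/2$ to $\hat\Gamma$. Since $\|\tilde u_i\tilde u_i^T\|_F=1$, the remaining error of $\hat\Gamma/r$ obeys the same mean-square and dense-mode bounds as $\hat v$.

If $s=1$, all averages are dense, and (3) and (4) hold surely. If $s>1$, apply Chebyshev's inequality to (6). Conditionally on a history of correct calls, the next call fails with probability at most

$$32\,\frac{\kappa^2s^2}{\eta^2n}=32\,\frac{\kappa^2}{\eta^2}\sqrt{\varepsilon/\sigma}. \tag{17}$$

On such a history, only radii $r=2^{-k}$ with $\delta(r)>\varepsilon/400$ are used. These radii form a deterministic list of length $O(\log(1/\varepsilon))$. Number them $j=0,1,\ldots$ from the smallest. By Lemma 1(a) and (P1),

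$$\sigma\ge2^j\varepsilon/20000. \tag{18}$$

Each phase makes $O(MJ^2)$ calls. Summing (17) bounds the failure probability by $O(MJ^2\kappa^2/\eta^2)$. We choose $\kappa$ to make this at most $1/3$.

*Step 6: The cost.* A phase with correct calls costs

$$O\big(p+np\min\{1,\Delta_g^{-2}\}+n\min\{1,\Delta_F^{-2}\}\big)$$

bits. We have $r^2\le250\sigma$ by Lemma 1(a) and (P1). Thus (7) and (18) give

$$\Delta_g^2=\Omega(n\varepsilon\,2^{j/2}),\qquad\Delta_F^2=\Omega(n\varepsilon^2\,2^{3j/2}).$$

For every $a>0$, we have $\sum_{j\ge0}\min\{1,a2^{-j/2}\}=O(\ln(1+a))$. The total cost is therefore $O(p\log(1/\varepsilon)+B)$. The first term is $O(B)$ because $(1+\frac1{n\varepsilon})^n\ge1+\frac1\varepsilon$. The same sum bounds the number of vectors sent by $O(n\ln(1+\frac1{n\varepsilon}))$. ■

## Appendix B: Proof of Theorem 2

We may let every node see the whole transcript, and include all randomness in the seed. For each input distribution below, fix a seed with success probability at least $2/3$.

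For $1\le m\le n-1$, form $m$ disjoint groups of $k=\lfloor(n-1)/m\rfloor$ nodes, leaving out node 1. Then $1/(4m)\le k/n\le1/m$. All nodes in group $g$ receive the same data, determined by a parameter $\zeta_g$. Ungrouped nodes receive fixed data, so the output is a function of the transcript $\Pi$.

Each node's actions, including its silences, depend only on its data and the earlier transcript. Hence the parameters that produce a given transcript form a product set.

*Step 1: An entropy bound.* Write $\mathrm h$ for differential entropy. We use the entropy power inequality [16]: independent random vectors $X_g\in\mathbb R^d$ with bounded, compactly supported densities satisfy

$$\exp\Big(\tfrac2d\,\mathrm h\big(\textstyle\sum_gX_g\big)\Big)\ge\sum_g\exp\big(\tfrac2d\,\mathrm h(X_g)\big).$$

**Lemma 2:** Let the $\zeta_g$ be independent and uniform on $[0,d^{-1/2}]^d$. For each transcript, let $\phi_\Pi$ be a smooth injection of this cube into the unit ball of $\mathbb R^d$, with Jacobian determinant at least $16^{-d}$. Let $0<\theta\le1$. Suppose that, with probability at least $1/2$, the sum $U=\sum_g\phi_\Pi(\zeta_g)$ lies within $\theta\sqrt m$ of a point $a_\Pi$ determined by $\Pi$. Then

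$$T\ge\tfrac12md\,\big(\ln(1/\theta)-11\big).$$

*Proof:* Given $\Pi$, the parameters are uniform on a product set. They are therefore independent, and

$$\sum_g\mathrm h(\zeta_g\mid\Pi)=-\tfrac12md\ln d-H(\Pi),\qquad H(\Pi)\le T.$$

Apply the change of variables $\phi_\Pi$, the entropy power inequality and the arithmetic–geometric mean inequality. This gives

$$\mathrm h(U\mid\Pi)\ge\tfrac d2\ln(m/d)-d\ln16-T/m. \tag{19}$$

Let $Q_\Pi$ be the equal mixture of the Gaussian densities $\mathcal N(a_\Pi,\theta^2mI/d)$ and $\mathcal N(\mathbb E[U\mid\Pi],mI/d)$. Bound $Q_\Pi(U)$ below by its first term on the event in the hypothesis, and by its second term elsewhere. Conditional independence gives $\mathbb E\|U-\mathbb E[U\mid\Pi]\|^2\le m$. Therefore

$$\mathrm h(U\mid\Pi)\le-\mathbb E\ln Q_\Pi(U)\le\ln2+\tfrac d2\ln(2\pi m/d)+d+\tfrac d2\ln\theta.$$

Comparing with (19) proves the lemma. ■

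*Step 2: The vector term.* Let $p\ge2$ and $d=p-1$. Let $a(x)$ be the mean distance from $x$ to the four points $\pm e_1,\pm e_2$. By the triangle inequality, its unique minimizer is zero. It depends only on $x_1$, $x_2$ and the norm of the other coordinates. Compactness and convexity thus give an absolute $c_1\in(0,1]$ with

$$a(x)-a(0)\ge c_1\|x\|\qquad\text{for }\|x\|\ge1/8.$$

Put $\beta=c_1/4$ and $y(\zeta)=(1,\zeta)/2$. Nodes in group $g$ have the cost

$$(1-\beta)\,a(x)+\beta\|x-y(\zeta_g)\|,$$

and ungrouped nodes use $\zeta=0$. Each random point has the same weight $w\ge\beta/(4m)$ in $f$.

For $\|x\|\ge1/8$ we have $f(x)-f(0)\ge c_1/16$. So for small $\varepsilon_0$ we may assume that the output $x=(x_1,x')$ has norm at most $1/8$. On the ball of radius $1/4$ we have $\nabla^2f\preceq4I$. Taking the step $-\nabla f(x)/8$ shows that an $\varepsilon$-solution satisfies $\|\nabla f(x)\|\le4\sqrt\varepsilon$.

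The last $d$ coordinates of $\nabla f(x)$ equal a function of $\Pi$ minus $w\sum_g\phi_\Pi(\zeta_g)$, where

$$\phi_\Pi(\zeta)=\frac{\zeta/2-x'}{\|y(\zeta)-x\|}.$$

The Jacobian of this map is $(I-\phi_\Pi\phi_\Pi^T)/(2\|y(\zeta)-x\|)$. It dominates $I/16$, because $\|y(\zeta)-x\|\le1$ and $1/2-x_1\ge3/8$. In particular, the map is injective. Lemma 2 applies with $\theta=(16/\beta)\sqrt{m\varepsilon}$.

Choose $m=\min\{n-1,\lfloor c_2/\varepsilon\rfloor\}$ for a small absolute $c_2$, and take $\varepsilon_0\le c_2$. In either case of the minimum,

$$T=\Omega\Big(mp\ln\frac1{m\varepsilon}\Big)=\Omega\Big(np\ln\Big(1+\frac1{n\varepsilon}\Big)\Big). \tag{20}$$

For one point per node and $n\ge n_0$, choose $n'\in[\beta n/2,\beta n]$ with $n-n'$ divisible by four. Divide $n-n'$ nodes, including node 1, equally among $\pm e_1,\pm e_2$. Among the others, form $m=\min\{n',\lfloor c_2/\varepsilon\rfloor\}$ groups of size $\lfloor n'/m\rfloor$ holding the points $y(\zeta_g)$. Any remaining node holds $y(0)$. The weight of $a$ in $f$ is at least $1-\beta$, and again $w\ge\beta/(4m)$. The same argument gives (20).

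*Step 3: The scalar term.* Let $p\ge1$, $d=1$ and $\alpha=1/(2\sqrt m)$. Put $a_i=(\zeta_g-\frac12)/10$ in group $g$, and $a_i=0$ elsewhere. Node $i$ places mass $(1-\alpha)(1\pm a_i)/2$ at $\pm e_1$, and spreads mass $\alpha$ uniformly over the segment $[-e_1,e_1]$.

To obtain finite support, round the uniform part to a grid of mesh $\varepsilon$. This changes $f$ by at most $\varepsilon$ everywhere, so a correct output is a $3\varepsilon$-solution of the unrounded problem. Projecting the output to a point $te_1$ of the segment increases no distance. With $\bar a=\frac1n\sum_ia_i$, the unrounded objective on the segment is

$$(1-\alpha)(1-\bar at)+\alpha(1+t^2)/2.$$

Since $\mathbb E\bar a^2\le1/(1200m)$, we have $|\bar a|\le\alpha$ except with probability at most $1/300$. In that case the quadratic is minimized within $[-1,1]$. Hence, with probability at least $1/2$,

$$|\alpha t-(1-\alpha)\bar a|\le\sqrt{6\alpha\varepsilon}.$$

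On this event the transcript determines $\sum_g\zeta_g$ to within $O(m\sqrt{\alpha\varepsilon})$. Lemma 2 applies with the identity map and $\theta=O((m\varepsilon^2)^{1/4})$. Taking $m=\min\{n-1,\lfloor c_3/\varepsilon^2\rfloor\}$ for a small absolute $c_3\ge\varepsilon_0^2$ gives

$$T=\Omega\Big(n\ln\Big(1+\frac1{n\varepsilon^2}\Big)\Big). \tag{21}$$

For $p\ge2$, the larger of (20) and (21) is $\Omega(B)$. For $p=1$, (21) alone is $\Omega(B)$. ■

## Appendix C: Proof of Theorem 3

Use the groups of Appendix B with $m=\min\{n-1,\lfloor(192\varepsilon)^{-2}\rfloor\}$. We may assume $m\ge48^2$. Group $g$ holds $\chi_ge_1$, where the $\chi_g$ are independent uniform signs. Split the ungrouped nodes as evenly as possible between $\pm e_1$, and put $S=\sum_g\chi_g$.

*Step 1: What silence reveals.* By the product property, given the seed and any initial part of the transcript, the signs are independent, and each is either determined or uniform. A sign becomes determined in the first slot in which its two values would make the group act differently. At least one of these values causes a broadcast, so the group broadcasts in that slot with conditional probability at least $1/2$.

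Let $Z$ be the final number of determined signs and $N$ the number of broadcasts. Summing over groups and slots gives $\mathbb EZ\le2\,\mathbb EN$.

Write $S=S_0+S_1$, where $S_0$ is the sum of the determined signs. Then $m=\mathbb ES^2=\mathbb ES_0^2+m-\mathbb EZ$, so

$$\mathbb ES_0^2\le2\,\mathbb EN. \tag{22}$$

*Step 2: What correctness requires.* Project the output to a point $te_1$ with $|t|\le1$. Let $\chi$ be the sign of $t$, with $\chi=1$ if $t=0$. On the segment, $f(te_1)=1-\bar at$, where $|n\bar a-kS|\le1$. Correctness requires $\chi\bar a\ge-\varepsilon$, and hence

$$\chi S\ge-(4m\varepsilon+1)\ge-\sqrt m/24.$$

This event has probability at least $2/3$. Given the seed and transcript, $S_1$ is symmetric. So the same event with $S_0-S_1$ in place of $S$ also has probability at least $2/3$. Both hold with probability at least $1/3$, and together they imply $|S|\le2|S_0|+\sqrt m/24$.

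Every atom of $S$ has probability at most $1/\sqrt m$, so $\Pr(|S|\le\sqrt m/12)\le1/6$. Thus $|S_0|\ge\sqrt m/48$ with probability at least $1/6$. By (22), $\mathbb EN\ge m/27648$. ■

## Appendix D: Proof of Proposition 1

*Step 1: Large steps $c$ force many broadcasts.* Give every node the cost

$$(\tfrac12+2\varepsilon)|x-1|+(\tfrac12-2\varepsilon)|x+1|.$$

All nodes act identically, the dual variables stay zero, and

$$x_i^k=\min\Big\{1,\ \hat x_i^{k-1}+\frac{2\varepsilon}{c(n-1)}\Big\}.$$

An $\varepsilon$-solution has $x\ge3/4$. Hence $N+1\ge3c(n-1)/(8\varepsilon)$.

*Step 2: Small steps $c$ force many iterations.* Put $h=4\varepsilon$. Give half the nodes the cost $f_+(x)=\frac23|x-h|+\frac13|x|$, and give the others $f_+(-x)$. Then $f(\pm h)-f^*=h/3>\varepsilon$.

The two halves evolve as mirror images. For a node in the first half, $\lambda^k=\lambda^{k-1}+cn\hat x^k$. Since $\partial f_+(h)=[-\frac13,1]$, we have $x^k=h$ whenever

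$$0\le\lambda^{k-1}-c(n-2)\hat x^{k-1}+2c(n-1)h\le\tfrac13.$$

If $x^1=\cdots=x^{k-1}=h$, then all earlier states $\hat x$ lie in $\{0,h\}$, and the middle expression lies in $[0,cnh(k+1)]$. By induction, $x^k=h$ as long as $cnh(k+1)\le1/3$. Hence $K+1>1/(12cn\varepsilon)$.

Multiplying the two bounds gives $(K+1)(N+1)\ge(n-1)/(32n\varepsilon^2)\ge1/(64\varepsilon^2)$. ■
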